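\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate]{label=(\roman*),topsep=3pt,itemsep=1pt}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\tvp}{\tilde{\varphi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\hY}{\widehat{Y}}
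\newcommand{\ty}{\tilde{y}}
\DeclareMathOperator{\ri}{ri}
\numberwithin{equation}{section}

\begin{document}

\title{Existence Sets of $q$-Optimal Martingale Measures\\ in Exponential L\'evy Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given an arbitrage-free exponential L\'evy model with positive prices, consider the set of exponents $q\in(-\infty,1)\setminus\{0\}$ for which the $q$-optimal equivalent martingale measure exists. We determine which sets arise. With one risky asset, the only restriction is that existence passes to higher risk aversions. With two or more assets, the possible sets are exactly the $G_\delta$ sets; for instance, the measure may exist if and only if $q$ is irrational. Each $G_\delta$ set is obtained by adding arbitrarily rare upward jumps to a fixed Black--Scholes model, and no other sets occur for arbitrage-free positive semimartingale prices. If the natural constraints of a L\'evy model are polyhedral, the set has countable boundary.
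\end{abstract}

\section{Introduction}

In an incomplete market, an investor who maximizes expected utility from terminal wealth selects a pricing rule, namely the minimizer of the dual problem. For the \emph{power utility} $x^p/p$, the natural candidate is the \emph{$q$-optimal martingale measure}, where $q=p/(p-1)$. It is known from Kramkov and Schachermayer~\cite{KS} that optimal martingale measures need not exist, because the dual minimizer can be a supermartingale which loses mass. Some bounded claims then have more than one marginal utility-based price (Hugonnier et al.~\cite{HKS}). For \emph{exponential L\'evy models}, Nutz~\cite{Nutz} solved the power utility problem and computed the loss of mass from the L\'evy triplet. It can occur only when the optimal portfolio presses against the boundary of the natural constraints, the set of portfolios for which no jump makes the wealth negative.

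These results treat one exponent at a time. We fix the model and ask for its \emph{existence set}: which power investors have an optimal martingale measure? A more risk averse investor should keep a larger distance from insolvency, so one may expect the answer to be given by a threshold for the risk aversion.

We confirm this for a single asset and show that it fails completely for two. In any arbitrage-free market with positive semimartingale prices, the existence set is a $G_\delta$, i.e., a countable intersection of open sets. Our main result is the converse: \emph{every} $G_\delta$ set of exponents is the existence set of a L\'evy model with two assets. The model is a fixed Black--Scholes market plus compensated upward jumps of arbitrarily small total intensity. More precisely, the Lagrange multiplier of the natural constraints can be prescribed to be any upper semicontinuous function of the exponent with values in $[0,1/4]$. We also show that such behavior is tied to the geometry of the natural constraints. If they form a polyhedron, the existence set has countable boundary, although the expected monotonicity can still be reversed.

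Our method is to impose an artificial convex constraint which binds for all investors, and to transfer a chosen part of its multiplier, step by step, to atoms of the L\'evy measure. Two obstacles have to be overcome. First, an atom affects all investors, whereas we need to act on a narrow range of risk aversions. We achieve this by replacing a piece of the boundary by a fine polygon and placing one atom so that its line of insolvency lies exponentially close to each edge. Second, each step changes the multiplier by an amount which is not small, yet it must hardly move the optimal portfolios and must keep the portfolios of different investors distinct. This is possible because the new terms in the first-order condition are almost normal to the boundary. In the limit, the atoms themselves enforce the artificial constraint along the curve of optimal portfolios.

Section~\ref{se:prelim} recalls the duality and derives the first-order condition. The results are stated in Section~\ref{se:main}. Section~\ref{se:Gdelta} proves the $G_\delta$ property and Section~\ref{se:construction} contains the construction. Models with one asset or with polyhedral natural constraints are treated in Section~\ref{se:tame}. We compare with earlier work in Section~\ref{se:literature}, once the necessary notions are available.

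\section{Preliminaries}\label{se:prelim}

Superscripts on vectors denote coordinates, $e_j$ is the $j$th unit vector, and $\ri$ stands for the relative interior. The set of exponents is
\[
 I:=(-\infty,0)\cup(0,1).
\]
For $p\in I$ we write $q=p/(p-1)$ for the conjugate exponent and $\gamma=1-p$ for the relative risk aversion. The map $p\mapsto q$ is a homeomorphism of $I$, and we use $p$ as the parameter. An \emph{initial segment} is a set $A\subseteq I$ such that $p\in A$ implies $I\cap(-\infty,p)\subseteq A$. For stochastic calculus we follow~\cite{JS}.

\subsection{The Dual Problem}

Let $T\in(0,\infty)$ and let $(\Omega,\cF_T,(\cF_t)_{t\in[0,T]},P)$ satisfy the usual conditions, with $\cF_0$ trivial. By a \emph{market} we mean an $\R^d$-valued semimartingale $S$ with strictly positive components whose set $\sM$ of equivalent local martingale measures is nonempty. There is a bank account with zero interest, and \emph{wealth processes} are the nonnegative processes $X=x+\int H\,dS$. They are local martingales under each $Q\in\sM$ by~\cite{AS}. We set
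\[
 U_p(x):=\tfrac1p x^p,\qquad V_q(z):=\sup_{x>0}\{U_p(x)-xz\}=-\tfrac1q z^q .
\]
A measure $Q\in\sM$ is \emph{$q$-optimal} if it minimizes $E[V_q(dQ/dP)]$ over $\sM$ and the minimum is finite. Our object of study is the \emph{existence set}
\[
 \sP:=\{p\in I:\ \text{a $q$-optimal martingale measure exists}\}.
\]

Let $u_p(x)$ be the supremum of $E[U_p(X_T)]$ over the wealth processes with $X_0=x$. Then $\sD:=\{p\in I: u_p(1)<\infty\}$ is an initial segment containing $(-\infty,0)$. We have $\sP\subseteq\sD$ since $u_p(1)\le E[V_q(dQ/dP)]+1$ for $Q\in\sM$.

Let $\cZ$ be the convex set of terminal values $Y_T$ of the processes $Y\geq0$ such that $Y_0=1$ and $XY$ is a supermartingale for all wealth processes $X$. By~\cite[Theorems~2.1 and~2.2]{KS}, for $p\in\sD$ there is a unique minimizer $Z_p$ of $E[V_q(\cdot)]$ over $\cZ$, it is strictly positive, and
\begin{equation}\label{eq:duality}
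 E[V_q(Z_p)]=\sup_{x>0}\{u_p(x)-x\}=\inf_{Q\in\sM}E[V_q(dQ/dP)]\in\R .
\end{equation}
Consequently,
\begin{equation}\label{eq:Pdual}
 \sP=\{p\in\sD:\ Z_p=dQ/dP\text{ for some }Q\in\sM\}.
\end{equation}

\subsection{L\'evy Models, Natural Constraints, First-Order Condition}

A \emph{L\'evy model} is a market of the form $S^j=\cE(R^j)$, where $R$ is an $\R^d$-valued L\'evy process with $\Delta R^j>-1$. Its triplet with respect to a cut-off function $h$ is denoted by $(b^R,c^R,F^R)$. The requirement $\sM\ne\emptyset$ is characterized in~\cite{Kardaras}; it holds whenever $c^R$ is invertible. We always assume that redundant assets have been deleted, i.e., $v^\top R\not\equiv0$ for $v\neq0$. As $\sM\neq\emptyset$, the process $v^\top R$ is then not deterministic, so that
\begin{equation}\label{eq:nondeg}
 v^\top c^Rv+F^R[v^\top x\ne0]>0,\qquad v\neq0 .
\end{equation}
The \emph{natural constraints} and their strict version are
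\[
 \sC^0:=\{y:\,F^R[1+y^\top x<0]=0\},\qquad \sC^{0,*}:=\{y:\,F^R[1+y^\top x\le0]=0\}.
\]
Both sets are convex and contain $0,e_1,\dots,e_d$. For $y\in\sC^0$, let
\[
 \fg_p(y):=y^\top b^R+\tfrac{p-1}{2}y^\top c^Ry+\int\big\{\tfrac1p(1+y^\top x)^p-\tfrac1p-y^\top h(x)\big\}\,F^R(dx).
\]
We use the following facts from~\cite[Theorem~3.2, Corollary~3.7, Lemma~5.1 and Section~6]{Nutz}. An exponent $p\in(0,1)$ belongs to $\sD$ if and only if $\int_{\{|x|>1\}}|x|^p\,F^R(dx)<\infty$. For $p\in\sD$, the function $\fg_p$ has a finite maximum on $\sC^0$, attained at a unique point $\hpi_p\in\sC^{0,*}$. This constant vector is the optimal portfolio, and $Z_p=\hY_T$ for
\[
 \hY_t:=e^{-p\fg_p(\hpi_p)t}\,\cE(\hpi_p^\top R)_t^{p-1}.
\]

For $y\in\sC^{0,*}$ and $p<1$ we define
\begin{equation}\label{eq:grad}
 \nabla\fg_p(y):=b^R+(p-1)c^Ry+\int\big\{x(1+y^\top x)^{p-1}-h(x)\big\}\,F^R(dx),
\end{equation}
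and we say that $\nabla\fg_p(y)$ \emph{exists} if the integral converges absolutely. By~\eqref{eq:nondeg},
\begin{equation}\label{eq:strict}
 (y-y')^\top\big(\nabla\fg_p(y)-\nabla\fg_p(y')\big)<0
\end{equation}
whenever $y\neq y'$ and both vectors exist.

\begin{Lemma}\label{le:foc}
Consider a L\'evy model and let $p\in\sD$.
\begin{enumerate}
\item $\hpi_p$ is the only $y\in\sC^{0,*}$ such that $\nabla\fg_p(y)$ exists and
\begin{equation}\label{eq:foc}
 (z-y)^\top\nabla\fg_p(y)\le0\quad\text{for all }z\in\sC^0 .
\end{equation}
\item $\hY$ is a martingale if $\hpi_p^\top\nabla\fg_p(\hpi_p)=0$, and otherwise it is not a local martingale.
\item $p\in\sP$ if and only if $\nabla\fg_p(\hpi_p)=0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $y=\hpi_p$ and $z\in\theta\sC^0$ with $\theta\in[0,1)$. Then $\fg_p(z)$ is finite, because $1+z^\top x\geq1-\theta$ a.e.\ and $\fg_p(z)\le\fg_p(y)$. By concavity, the difference quotients of the integrand of $\fg_p$ at $y$ in the direction $z-y$ increase as the step decreases from $1$ to $0$. Since $y$ is a maximizer, monotone convergence shows that $(z-y)^\top\{x(1+y^\top x)^{p-1}-h(x)\}$ is integrable and that the directional derivative is nonpositive. Comparing $z=e_j/2$ with $z=0$, we see that $\nabla\fg_p(y)$ exists. Letting $\theta\to1$ gives~\eqref{eq:foc}. Two different solutions of~\eqref{eq:foc} would contradict~\eqref{eq:strict}.

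(ii), (iii) Let $z\in\{0,e_1,\dots,e_d\}$ and $k_z:=(z-\hpi_p)^\top\nabla\fg_p(\hpi_p)$. By It\^o's formula, $\hY\cE(z^\top R)$ is the stochastic exponential of an integrable L\'evy process with mean $k_zt$. Hence it equals $e^{k_zt}$ times a positive martingale (cf.~\cite[Lemmata~4.2 and~4.4]{Kallsen}). It is therefore a martingale if $k_z=0$, and not a local martingale otherwise. The case $z=0$ is~(ii). By~\eqref{eq:Pdual}, $p\in\sP$ means that $\hY$ is a martingale and all $\hY S^j$ are local martingales. This amounts to $k_0=k_{e_1}=\dots=k_{e_d}=0$, which is~(iii).
\end{proof}

\begin{Remark}\label{rk:scalar}
The existence criterion in~\cite[Theorem~6.1]{Nutz} is stated with the scalar condition in~(ii). That condition yields a measure under which the wealth processes are supermartingales, but it is weaker than the one in~(iii). For example, let $d=1$, $c^R=1$ and $E[R_T]<0$, with jumps that are unbounded above. Then $\sC^0\subseteq[0,\infty)$ and $\nabla\fg_p(0)<0$, so that $\hpi_p=0$ and $\hY\equiv1$ for all $p$, while $\sP=\emptyset$. A similar example appears in~\cite{Kardaras}. In the models of Theorem~\ref{th:rho} below, the two conditions are equivalent.
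\end{Remark}

\section{Main Results}\label{se:main}

The following theorem describes all existence sets.

\begin{Thm}\label{th:main}
Let $A\subseteq I$ and $d\geq2$. The following are equivalent:
\begin{enumerate}
\item $A$ is a $G_\delta$ set,
\item $A$ is the existence set of a L\'evy model with $d$ assets,
\item $A$ is the existence set of some market.
\end{enumerate}
\end{Thm}

It is trivial that (ii) implies (iii), and we show in Section~\ref{se:Gdelta} that (iii) implies (i). For the remaining implication we use the two-dimensional models
\begin{equation}\label{eq:model}
 R_t=-e_2t+W_t+\sum_{s\le t}\Delta R_s-t\int x\,F(dx).
\end{equation}
Here $W$ is a standard Brownian motion in $\R^2$, and the L\'evy measure $F^R=F$ is a finite measure on $(0,\infty)^2$ with finite first moment. These are L\'evy models with $\sD=I$. The next result is proved in Section~\ref{se:construction}.

\begin{Thm}\label{th:rho}
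Let $\rho:(-\infty,1)\to[0,1/4]$ be upper semicontinuous and let $\delta>0$. There is a measure $F$ on $(0,\infty)^2$ with $\int e^{|x|}\,F(dx)\le\delta$ such that in the model~\eqref{eq:model},
\[
 \nabla\fg_p(\hpi_p)=\rho(p)\,n_p\quad\text{for all }p\in I,
\]
where the vectors $n_p$ satisfy $e_2^\top n_p=-1$ and $\hpi_p^\top n_p>0$. In particular, $\sP=\{p\in I:\rho(p)=0\}$, and for $p\in I\setminus\sP$ the dual optimizer $\hY$ is not a local martingale.
\end{Thm}

To deduce that (i) implies (ii) in Theorem~\ref{th:main}, write $A=\bigcap_{k\geq1}O_k$ with open sets $O_k\subseteq\R$. The function $\rho:=\frac14\sum_k2^{-k}1_{\R\setminus O_k}$ is upper semicontinuous and vanishes exactly on $A$, which settles the case $d=2$. For $d>2$, let $R^3,\dots,R^d$ be further independent standard Brownian motions. By Lemma~\ref{le:foc}, this appends zeros to $\hpi_p$ and $\nabla\fg_p(\hpi_p)$ and leaves $\sP$ unchanged.

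The irrational numbers in $I$ form a $G_\delta$ set, whereas the rational ones do not, by Baire's theorem. Thus we have the following illustration.

\begin{Cor}
There is a L\'evy model with two assets in which, for $q\in I$, the $q$-optimal martingale measure exists if and only if $q$ is irrational. There is no market in which it exists if and only if $q$ is rational.
\end{Cor}

\begin{Remark}\label{rk:prices}
(a) By~\cite{HKS}, all bounded claims have a unique marginal utility-based price if and only if $\hY$ is a martingale. Hence Theorem~\ref{th:rho} also realizes every $G_\delta$ subset of $I$ as the set of power investors with unique marginal prices.

(b) The models~\eqref{eq:model} do not lack well-behaved martingale measures. Each of them admits the one with density $\cE(W^2)_T$, whose market price of risk is constant.
\end{Remark}

The next two results, proved in Section~\ref{se:tame}, identify classes of models with simpler existence sets. The first one completes the classification and shows that $d\ge2$ is needed in Theorem~\ref{th:main}.

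\begin{Prop}\label{pr:one}
The existence sets of L\'evy models with one asset are exactly the initial segments of $I$, including $\emptyset$ and $I$.
\end{Prop}

\begin{Thm}\label{th:poly}
If the natural constraints $\sC^0$ of a L\'evy model form a polyhedron, then the boundary of $\sP$ is at most countable.
\end{Thm}

This covers all models with finitely many jump sizes. It also covers those where the support of $F^R$ is $[-1,\infty)^d$, in which case $\sC^0$ is the unit simplex. Even for a polyhedron, the monotonicity of Proposition~\ref{pr:one} can be reversed.

\begin{Example}
Fix $p_0<1$ and let $\gamma_0=1-p_0$. For $\gamma>0$, let $\zeta(\gamma)$ be the positive root of $\zeta\cdot(1+\zeta/\gamma)^\gamma=1$. The left hand side is strictly increasing in $\zeta$ and in $\gamma$, so $\zeta(\cdot)$ is strictly decreasing. Let $d=2$, let $c^R$ be the identity, and let $F^R$ be the sum of the unit mass at $(1,1)$ and the standard exponential law on $\{0\}\times(0,\infty)$. Choose $b^R$ such that $E[R_t]=t\,(1,1-\zeta(\gamma_0))$. Then $\sD=I$ and
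\[
 \sC^0=\{y:\ y^2\geq0,\ y^1+y^2\geq-1\}.
\]
The edge $y^1+y^2=-1$ does not meet $\sC^{0,*}$. On the other edge, the first coordinate of $\nabla\fg_p$ vanishes only at $y=(\zeta(\gamma)/\gamma,0)$, and there $\nabla\fg_p(y)=(0,\zeta(\gamma)-\zeta(\gamma_0))$. If $\gamma\geq\gamma_0$, this point satisfies~\eqref{eq:foc}. If $\gamma<\gamma_0$, no boundary point does, so $\hpi_p$ is interior and $\nabla\fg_p(\hpi_p)=0$. Therefore $\sP=I\cap[p_0,1)$: the optimal measure exists precisely for the investors whose risk aversion is \emph{at most} $\gamma_0$.
\end{Example}

\section{The $G_\delta$ Property}\label{se:Gdelta}

In this section $S$ is an arbitrary market and $\sD^\circ$ denotes the interior of $\sD$. For locally bounded $S$, the following lemma is a special case of the stability theorem of Kardaras and \v{Z}itkovi\'c~\cite{KZ}. Our prices may have unbounded jumps, so we include a proof.

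\begin{Lemma}\label{le:cont}
The map $p\mapsto Z_p$ is continuous in probability on $\sD^\circ$.
\end{Lemma}

\begin{proof}
Let $p_n\to p$ in $\sD^\circ$, with conjugate exponents $q_n\to q$, and let $v:=E[V_q(Z_p)]$. We first show that
\begin{equation}\label{eq:liminf}
 \liminf_n E[V_{q_n}(H_n)]\geq v\quad\text{for every sequence }(H_n)\text{ in }\cZ .
\end{equation}
Let $X$ be a wealth process with $X_0=x$, and let $\xi:=(X_T\wedge M)+\eps$ for constants $M,\eps>0$. Then $V_{q_n}(H_n)\geq U_{p_n}(\xi)-\xi H_n$ and $E[\xi H_n]\le x+\eps$. Hence the limit inferior is at least $E[U_p(\xi)]-x-\eps$. Letting $M\to\infty$ and $\eps\to0$, we obtain~\eqref{eq:liminf} from~\eqref{eq:duality}.

Next, there are $H_n\in\cZ$ with $H_n\to Z_p$ a.s.\ and $\limsup_nE[V_{q_n}(H_n)]\le v$. For $q\in(0,1)$ we can take $H_n=Z_p$, by dominated convergence. For $q<0$, choose $p'>p$ in $\sD$, so that $q'<q$, and set $H(\theta):=(1-\theta)Z_p+\theta Z_{p'}$ for $\theta\in(0,1)$. For large $n$, the positive variables $V_{q_n}(H(\theta))$ are dominated by a constant multiple of $1+V_{q'}(Z_{p'})$. Thus
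\[
 E[V_{q_n}(H(\theta))]\to E[V_q(H(\theta))]\le(1-\theta)^qv,
\]
and we take $H_n=H(\theta_n)$ with $\theta_n\to0$ sufficiently slowly.

The optimality of $Z_{p_n}$, together with~\eqref{eq:liminf} for the midpoints, now gives
\[
 E\Big[\tfrac12V_{q_n}(Z_{p_n})+\tfrac12V_{q_n}(H_n)-V_{q_n}\big(\tfrac12(Z_{p_n}+H_n)\big)\Big]\to0 .
\]
The integrand is nonnegative. As $V_{q_n}''(z)=(1-q_n)z^{q_n-2}$, it is at least $c_M|Z_{p_n}-H_n|^2$ on $\{Z_{p_n}\vee H_n\le M\}$, with $c_M>0$ independent of $n$. The complement of this event has probability at most $2/M$. Hence $Z_{p_n}-H_n\to0$ in probability.
\end{proof}

\begin{Prop}
The existence set of any market is a $G_\delta$ set.
\end{Prop}

\begin{proof}
Let $\tau_k:=\inf\{t:|S_t|>k\}\wedge T$. The constant $1$ and the stopped prices are wealth processes, so for $p\in\sD$,
\begin{equation}\label{eq:tests}
 E[Z_p]\le1,\qquad E[Z_pS^j_{\tau_k}]\le S^j_0\quad(1\le j\le d,\ k\geq1).
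\end{equation}
We claim that $p\in\sP$ if and only if all these are equalities. If they are, $Z_p$ is the density of a probability measure $Q\sim P$. Under $Q$, the stopped prices are supermartingales with constant expectation, and therefore $Q\in\sM$. Conversely, let $Z_p=dQ/dP$ with $Q\in\sM$. Then $S^j$ stopped at $\tau_k$ is a $Q$-local martingale dominated by $k+S^j_{\tau_k}\in L^1(Q)$, hence a martingale. This proves the claim.

By Lemma~\ref{le:cont} and Fatou's lemma, the left hand sides in~\eqref{eq:tests} are lower semicontinuous on $\sD^\circ$. If $f$ is lower semicontinuous and $f\le a$, then $\{f=a\}=\bigcap_m\{f>a-1/m\}$ is a $G_\delta$. Thus $\sP\cap\sD^\circ$ is a $G_\delta$, and $\sD\setminus\sD^\circ$ contains at most one point.
\end{proof}

\section{Proof of Theorem~\ref{th:rho}}\label{se:construction}

In this section the parameter is $\gamma=1-p\in(0,\infty)$, and we regard $\rho$ as a function of $\gamma$. In the model~\eqref{eq:model}, the vector $\nabla\fg_p(y)$ equals
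\begin{equation}\label{eq:N}
 N_F(\gamma,y):=-e_2-\gamma y+\int x\big\{(1+y^\top x)^{-\gamma}-1\big\}\,F(dx).
\end{equation}

We first explain the idea informally. An atom of $F$ at $x$ excludes the half-plane $\{1+y^\top x<0\}$, however small its mass $m$ is. It also contributes the term $mx(1+y^\top x)^{-\gamma}$, which pushes the portfolio away from that half-plane. Suppose that all investors sit at distinct points on the boundary of a convex set. To relieve only a few of them of the constraint, we would use an atom whose line is almost tangent at their position. On a curved boundary, its effect at distance $r$ from the point of tangency is proportional to $r^{-2\gamma}$. For $\gamma<1/2$ this singularity is integrable, and the effect cannot be localized. For this reason, each step of the construction also flattens the boundary.

\subsection{Construction of the L\'evy Measure}

Given a smooth function $\vp:\R\to\R$, we write
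\[
 K:=\{y\in\R^2:\ y^2\geq\vp(y^1)\},\qquad y(s):=(s,\vp(s)),\qquad \tau(s):=(1,\vp'(s))
\]
for its epigraph, the boundary curve and the tangent vector. Given also $F$, we set
\[
 \Theta(\gamma,s):=\tau(s)^\top N_F(\gamma,y(s)),\qquad \Lambda(\gamma,s):=-e_2^\top N_F(\gamma,y(s)).
\]
The starting point is the parabola $\vp_0(s):=s^2/2-s$.

\begin{Def}
The pair $(F,\vp)$ is a \emph{configuration} if the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item $\vp$ is smooth, $\vp''>0$, $\vp\geq\vp_0$, and $\vp=\vp_0$ outside a compact subset of $(0,1)$.
\item $F$ is a finite measure with finite support in $(0,\infty)^2$, and each atom $x$ satisfies $\inf_{y\in K}(1+y^\top x)>0$.
\item There is a function $\sigma:(0,\infty)\to\R$ such that $\Theta(\gamma,\sigma(\gamma))=0$ for all $\gamma$, and
\[
 \inf_{\gamma>0}\Lambda(\gamma,\sigma(\gamma))>0,\qquad \sup_{\gamma>0}\,(1+\gamma)(\partial_\gamma\Theta)(\gamma,\sigma(\gamma))<0 .
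\]
\end{enumerate}
\end{Def}

With a configuration we associate the portfolio, the outer normal and the multiplier,
\[
 \pi(\gamma):=y(\sigma(\gamma)),\qquad n(\gamma):=(\vp'(\sigma(\gamma)),-1),\qquad\lambda(\gamma):=\Lambda(\gamma,\sigma(\gamma)).
\]
The equation $\Theta(\gamma,\sigma(\gamma))=0$ then reads
\begin{equation}\label{eq:kkt}
 N_F(\gamma,\pi(\gamma))=\lambda(\gamma)\,n(\gamma).
\end{equation}
This is the first-order condition under the artificial constraint $K$. The last inequality in (A3) will ensure that different investors hold different portfolios.

The pair $(0,\vp_0)$ is a configuration with $\lambda\geq1/2$. Indeed, let $\omega(s):=1+(1-s)(1-s/2)$, which lies in $[1,2]$ for $s\in[0,1]$. Then $\Theta(\gamma,s)=1-s-\gamma s\omega(s)$ has a zero $s=\sigma(\gamma)$ in $(0,1)$. At this zero, $\Lambda=1/\omega(s)\geq1/2$ and $-(1+\gamma)\partial_\gamma\Theta=s\omega(s)+1-s\geq1$.

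\begin{Lemma}\label{le:config}
Let $(F,\vp)$ be a configuration.
\begin{enumerate}
\item We have $(1+\gamma)|\pi(\gamma)|\le4$ and $\partial_s\Theta\le-\gamma-\vp''\Lambda$.
\item The function $\sigma$ is unique and is a decreasing diffeomorphism of $(0,\infty)$ onto $(0,1)$. Moreover, $\pi(\gamma)^\top n(\gamma)>0$ for all $\gamma$.
\item There is a constant $C$ such that
\[
 |N_F|+(1+\gamma)^{-1}|\partial_yN_F|+(1+\gamma)|\partial_\gamma N_F|+|\partial_y\partial_\gamma N_F|\le C
\]
for all $\gamma>0$ and all $y$ in the convex set $K(\gamma):=\{y\in K:(1+\gamma)|y|\le5\}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) On $K$ we have $v^\top(\partial_yN_F)v\le-\gamma|v|^2$. This gives the bound on $\partial_s\Theta=\tau^\top(\partial_yN_F)\tau-\vp''\Lambda$, and also
\begin{equation}\label{eq:mono}
 (y-y')^\top\big(N_F(\gamma,y)-N_F(\gamma,y')\big)\le-\gamma|y-y'|^2,\qquad y,y'\in K .
\end{equation}
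As $0\in K$, we deduce from~\eqref{eq:kkt} that $0\le\pi^\top N_F(\gamma,\pi)\le-e_2^\top\pi-\gamma|\pi|^2$. Thus $\gamma|\pi|\le1$ and $\vp_0(\sigma)\le\vp(\sigma)\le0$. The latter implies $\pi\in[0,2]\times[-1/2,0]$, so that $|\pi|\le3$.

(ii) By~\eqref{eq:mono}, there is at most one point of $K$ at which $N_F(\gamma,\cdot)$ is an outer normal. So for each $\gamma$ there is only one $s$ with $\Theta=0$ and $\Lambda>0$. The implicit function theorem and~(i) show that $\sigma$ is smooth with $\sigma'=-\partial_\gamma\Theta/\partial_s\Theta<0$. As $\gamma\to\infty$, (i) gives $\sigma\to0$. As $\gamma\to0$, we have $N_F(\gamma,\pi(\gamma))\to-e_2$, whence $\vp'(\sigma)\to0=\vp'(1)$ and $\sigma\to1$. Finally, $\pi^\top n=\sigma\vp'(\sigma)-\vp(\sigma)$ is positive because $\vp$ is strictly convex and $\vp(0)=0$.

(iii) For each atom $x$, (A2) shows that $|\log(1+y^\top x)|$ is bounded on $K$ by a multiple of $|y|$. Therefore $(1+\gamma)|\log(1+y^\top x)|$ is bounded on $K(\gamma)$, uniformly in $\gamma$. The same then holds for $(1+y^\top x)^{-\gamma}$ and $(1+y^\top x)^{-\gamma-1}$. The claim follows by differentiating~\eqref{eq:N}.
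\end{proof}

The next lemma is the core of the construction. It lowers the multiplier by a prescribed amount, up to a factor of two, while the portfolios stay almost in place. Tildes mark the objects associated with the new configuration.

\begin{Lemma}\label{le:step}
Let $(F,\vp)$ be a configuration, $J\subset(0,\infty)$ a compact interval and $\eta>0$. Let $f$ be a continuous function on $(0,\infty)$ which vanishes outside $J$ and satisfies $0\le3f\le\lambda$. Then there are a measure $G$ with $\int e^{|x|}\,G(dx)\le\eta$ and a function $\tvp\geq\vp$ such that $(F+G,\tvp)$ is a configuration and
\begin{enumerate}
\item $(1+\gamma)|\tilde\pi(\gamma)-\pi(\gamma)|+|\tilde n(\gamma)-n(\gamma)|\le\eta$ for all $\gamma>0$,
\item $\lambda-2f-\eta\le\tilde\lambda\le\lambda-f+\eta$ on $(0,\infty)$,
\item if $z\in\R^2$ satisfies $1+z^\top x\geq0$ for all atoms $x$ of $G$, then
\[
 (z-\pi(\gamma))^\top n(\gamma)\le\eta(1+|z|)\quad\text{for all }\gamma\in J .
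\]
\end{enumerate}
\end{Lemma}

We postpone the proof to Section~\ref{se:step} and first derive the theorem.

\begin{proof}[Proof of Theorem~\ref{th:rho}]
As $\rho$ is bounded and upper semicontinuous, there are continuous functions $\rho_i$, $i\geq0$, which decrease pointwise to $\rho$. Let $J_i:=[1/(i+3),i+3]$. Choose continuous functions $\chi_i$ with values in $[0,1]$ which vanish outside $J_i$ and converge pointwise to $1$.

We define configurations $(F_i,\vp_i)$ with $\inf(\lambda_i-\rho)>0$ by recursion, starting from $(0,\vp_0)$. Given $(F_i,\vp_i)$, let $C_i\geq1$ be a constant as in Lemma~\ref{le:config}(iii) and set
\[
 f_i:=\tfrac13\chi_i\,(\lambda_i-\rho_i)^+ .
\]
Then $0\le3f_i\le\lambda_i-\rho$. We obtain $(F_{i+1},\vp_{i+1})$ from Lemma~\ref{le:step}, applied with $J_i$, $f_i$ and a number $\eta_i>0$ so small that
\begin{gather}
 \eta_i\le\tfrac14\inf(\lambda_i-\rho),\qquad \eta_i\max\{C_0,\dots,C_i\}\le2^{-i-1}\delta,\label{eq:eta}\\
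 \pi_{i+1}^\top n_{i+1}\geq(1-2^{-i-1})\,\pi_i^\top n_i\quad\text{on }J_i.\label{eq:eta2}
\end{gather}
Condition~\eqref{eq:eta2} can be met by Lemma~\ref{le:step}(i), since $\pi_i^\top n_i$ is continuous and positive. Lemma~\ref{le:step}(ii) gives $\lambda_{i+1}-\rho\geq\frac13(\lambda_i-\rho)-\eta_i$, which has a positive infimum. So the recursion continues.

The measures $F_i$ increase to a measure $F$ on $(0,\infty)^2$ with $\int e^{|x|}\,F(dx)\le\delta$. Fix $\gamma>0$, which we omit from the notation. By Lemma~\ref{le:step}(i), the limits $\pi_\infty:=\lim\pi_i$ and $n_\infty:=\lim n_i$ exist. Clearly $e_2^\top n_\infty=-1$, and~\eqref{eq:eta2} yields $\pi_\infty^\top n_\infty>0$.

The positive numbers $\lambda_i+\sum_{l\geq i}\eta_l$ decrease by at least $f_i$ in step $i$. Hence $\lambda_i$ converges and $f_i\to0$. The definition of $f_i$ then shows $\lim\lambda_i\le\rho$. As $\lambda_i>\rho$ for all $i$, we conclude that $\lambda_i\to\rho$.

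The epigraphs $K_i$ are closed and decreasing, so $\pi_\infty\in K_i(\gamma)$ for all $i$. In particular, $1+\pi_\infty^\top x>0$ for every atom of $F$, i.e., $\pi_\infty\in\sC^{0,*}$. By~\eqref{eq:kkt}, Lemma~\ref{le:config}(iii) and~\eqref{eq:eta},
\[
 |N_{F_i}(\gamma,\pi_\infty)-\lambda_in_i|\le C_i(1+\gamma)|\pi_\infty-\pi_i|\le C_i\sum_{l\geq i}\eta_l\le2^{-i}\delta .
\]
Thus $N_{F_i}(\gamma,\pi_\infty)\to\rho\,n_\infty$. The coordinates of $x(1+\pi_\infty^\top x)^{-\gamma}$ are positive and $\int|x|\,F(dx)<\infty$. Monotone convergence therefore shows that the integral in $N_F(\gamma,\pi_\infty)$ converges absolutely and that
\[
 N_F(\gamma,\pi_\infty)=\rho\,n_\infty .
\]

Finally, let $z\in\sC^0$. Lemma~\ref{le:step}(iii) gives $(z-\pi_i)^\top n_i\le\eta_i(1+|z|)$ for all large $i$, and hence $(z-\pi_\infty)^\top n_\infty\le0$. As $\rho\geq0$, the point $\pi_\infty$ satisfies~\eqref{eq:foc}. For $p=1-\gamma\in I$, Lemma~\ref{le:foc}(i) shows $\hpi_p=\pi_\infty$, and we take $n_p:=n_\infty$. The last assertion of the theorem follows from Lemma~\ref{le:foc}(ii),(iii).
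\end{proof}

\subsection{Proof of Lemma~\ref{le:step}: Flattening the Boundary}\label{se:step}

Fix $[\alpha,\beta]\subset(0,1)$ containing $\sigma(J)$ in its interior. For a large integer $k$, let
\[
 \ell:=(\beta-\alpha)/k,\qquad s_j:=\alpha+j\ell,\qquad \gamma_j:=\sigma^{-1}(s_j),\qquad \eps:=\exp(-\ell^{-1/4}).
\]
The scale $\eps$ is chosen such that $\eps$ is smaller than any power of $\ell$ while $\ell^{1/2}\log\eps\to0$. The positive constants $c,C$ may change from line to line. They may depend on $F,\vp,f,\alpha,\beta$, but not on $k,j,\gamma,s$. The symbols $O(\cdot)$ and $o(1)$ refer to $k\to\infty$ and are uniform in $j,\gamma,s$.

\medskip\noindent\emph{Step 1: The new boundary.}
For $1\le j\le k$, let $L_j(s)=a_js-\kappa_j$ be the affine function which agrees with $\vp$ at $s_{j-1}$ and $s_j$. By convexity,
\[
 \vp'(\alpha)\le a_j\le\vp'(\beta)<0,\qquad 0<\alpha\vp'(\alpha)-\vp(\alpha)\le\kappa_j\le C .
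\]
We have $c\le\vp''\le C$ on $\R$, and for each $s\in\R$ there is $\xi$ such that
\begin{equation}\label{eq:chord}
 \vp(s)-L_j(s)=\tfrac12\vp''(\xi)(s-s_{j-1})(s-s_j).
\end{equation}
The convex function $\psi:=\max\{\vp,L_1,\dots,L_k\}$ equals $L_j$ on $[s_{j-1},s_j]$ and equals $\vp$ outside $[\alpha,\beta]$.

We round its corners as follows. Fix a smooth function $\chi:\R\to[0,1]$, independent of $k$, which has compact support in $(0,1)$ and equals $1$ on an open neighborhood of $[\alpha,\beta]$. Let $\psi_\theta$ be the convolution of $\psi$ with an even smooth probability density supported in $[-\theta,\theta]$. Then $\psi_\theta$ is convex and $\psi_\theta\geq\psi$. Set
\[
 \tvp:=\vp+(1-\theta)\chi\,(\psi_\theta-\vp)\geq\vp .
\]
On the said neighborhood, $\tvp''\geq\theta\vp''>0$. On its complement, $\tvp''\to\vp''$ uniformly as $\theta\to0$. Moreover, $\tvp\to\psi$ uniformly on $\R$. We fix $\theta=\theta(k)$ so small that $\tvp$ satisfies (A1) and
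\begin{equation}\label{eq:round}
 |\tvp-\psi|\le\eps^2 .
\end{equation}
It follows that
\begin{equation}\label{eq:C1}
 0\le\tvp-\vp\le C\ell^2,\qquad|\tvp'-\vp'|\le C\ell .
\end{equation}
The first bound is due to~\eqref{eq:chord} and~\eqref{eq:round}. It implies the second, because $\tvp'(s)$ lies between the left and right difference quotients of $\tvp$ with step $\ell$.

\medskip\noindent\emph{Step 2: The new atoms.}
Let $G$ be the measure with mass $m_j$ at $x_j$ for $1\le j\le k$, where
\[
 x_j:=\frac{(-a_j,1)}{\kappa_j+\eps},\qquad m_j:=\big(f(\gamma_j)+\ell\big)(\kappa_j+\eps)\Big(\frac{\eps}{\kappa_j+\eps}\Big)^{\gamma_j}>0 .
\]
Then $x_j\in(0,\infty)^2$, $|x_j|\le C$, and
\begin{equation}\label{eq:height}
 1+y^\top x_j=\frac{\eps+y^2-L_j(y^1)}{\kappa_j+\eps},\qquad y\in\R^2 .
\end{equation}
On $\widetilde K$ the numerator is at least $\eps-\eps^2>0$, by~\eqref{eq:round}. Since also $\widetilde K\subseteq K$, the pair $(F+G,\tvp)$ satisfies (A2). As $c\le\gamma_j\le C$, we have $m_j\le C\eps^c$ and hence
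\begin{equation}\label{eq:mass}
 \textstyle\sum_jm_j=O(\ell^r)\quad\text{for every fixed }r>0 .
\end{equation}
In particular, $\int e^{|x|}\,G(dx)\le\eta$ for large $k$.

We can already prove~(iii). Let $\gamma\in J$ and choose $j$ with $\sigma(\gamma)\in[s_{j-1},s_j]$. If $L$ denotes the tangent of $\vp$ at $\sigma(\gamma)$, then $|L(s)-L_j(s)|\le C\ell(1+|s|)$. For $z$ as in~(iii), \eqref{eq:height} gives $L_j(z^1)-z^2\le\eps$. Therefore
\[
 (z-\pi(\gamma))^\top n(\gamma)=L(z^1)-z^2\le\eps+C\ell(1+|z|),
\]
which yields~(iii) for large $k$.

\medskip\noindent\emph{Step 3: The effect of the new atoms.}
We shall look for $\tilde\sigma$ in the strip
\[
 \cW:=\big\{(\gamma,s):\ \gamma>0,\ (1+\gamma)|s-\sigma(\gamma)|\le\ell^{1/2}\big\}.
\]
From now on $(\gamma,s)\in\cW$, and we abbreviate $\ty:=(s,\tvp(s))$. Note that $|s|\le5/(1+\gamma)$. Hence $\ty=y(s)$ unless $\gamma\le C$, and~\eqref{eq:C1} shows that
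\begin{equation}\label{eq:close}
 (1+\gamma)|y(s)-\pi(\gamma)|\le C\ell^{1/2},\qquad(1+\gamma)|\ty-y(s)|\le C\ell^2 .
\end{equation}
In particular, $y(s)$ and $\ty$ belong to $K(\gamma)$ for large $k$. With the weights
\[
 w_j:=\frac{m_j}{\kappa_j+\eps}\,(1+\ty^\top x_j)^{-\gamma},
\]
we have at the point $(\gamma,\ty)$ that
\begin{equation}\label{eq:added}
\begin{aligned}
 N_{F+G}-N_F&=\sum_jw_j\,(-a_j,1)-\sum_jm_jx_j,\\
 \partial_\gamma N_{F+G}-\partial_\gamma N_F&=-\sum_jw_j\log(1+\ty^\top x_j)\,(-a_j,1).
\end{aligned}
\end{equation}
Call $j$ \emph{near} if the distance from $s$ to $[s_{j-1},s_j]$ is less than $\ell/2$, and \emph{far} otherwise. At most two indices are near.

Let $j$ be far. Then~\eqref{eq:chord}, \eqref{eq:height} and $\tvp\geq\vp$ give $c\ell^2\le1+\ty^\top x_j\le C$. Moreover, there is $\bar\gamma$, independent of $k$, such that $|\ty^\top x_j|\le C/(1+\gamma)\le1/2$ when $\gamma\geq\bar\gamma$. Using the first estimate for $\gamma<\bar\gamma$ and the second one otherwise, we get
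\[
 (1+\ty^\top x_j)^{-\gamma}\big(1+(1+\gamma)|\log(1+\ty^\top x_j)|\big)\le C\ell^{-2\bar\gamma-1}.
\]
In view of~\eqref{eq:mass}, it follows that
\begin{equation}\label{eq:far}
 \sum_{j\text{ far}}w_j\big(1+(1+\gamma)|\log(1+\ty^\top x_j)|\big)=O(\ell).
\end{equation}

Let $j$ be near. Then $|s_j-\sigma(\gamma)|\le C\ell^{1/2}$. As $\sigma^{-1}$ is Lipschitz on a neighborhood of $[\alpha,\beta]$, we have $|\gamma_j-\gamma|\le C\ell^{1/2}$, and in particular $\gamma\le C$. By~\eqref{eq:height},
\[
 w_j=\big(f(\gamma_j)+\ell\big)\,\Big(\frac{\eps}{\kappa_j+\eps}\Big)^{\gamma_j-\gamma}\,\Big(1+\frac{\tvp(s)-L_j(s)}{\eps}\Big)^{-\gamma}.
\]
The first factor is $f(\gamma)+o(1)$ by uniform continuity. The second one is $\exp(O(\ell^{1/4}))=1+o(1)$. By~\eqref{eq:round}, the third one is at most $(1-\eps)^{-\gamma}$, and it is at least $(1+\eps)^{-\gamma}$ if $s\in[s_{j-1},s_j]$. An index with the latter property exists whenever $f(\gamma)>0$, because then $\gamma\in J$ and $s\in[\alpha,\beta]$ for large $k$. Thus, on all of $\cW$,
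\begin{equation}\label{eq:near}
 f(\gamma)-o(1)\le\sum_{j\text{ near}}w_j\le2f(\gamma)+o(1).
\end{equation}
The near terms are almost normal to the new boundary. Indeed, for near $j$, \eqref{eq:C1} and~\eqref{eq:height} give
\begin{equation}\label{eq:normal}
 \tilde\tau(s)^\top(-a_j,1)=\tvp'(s)-a_j=O(\ell),\qquad(1+\gamma)|\log(1+\ty^\top x_j)|\le C\ell^{-1/4}.
\end{equation}

\medskip\noindent\emph{Step 4: The new portfolios.}
By Lemma~\ref{le:config}(iii), \eqref{eq:C1} and~\eqref{eq:close}, replacing $\vp$ by $\tvp$ while keeping $F$ changes each of $\Theta$, $\Lambda$ and $(1+\gamma)\partial_\gamma\Theta$ by $O(\ell)$ on $\cW$. The further change caused by $G$ is given by~\eqref{eq:added}. Using~\eqref{eq:mass} and~\eqref{eq:far}--\eqref{eq:normal}, we obtain on $\cW$ that
\begin{equation}\label{eq:compare}
\begin{gathered}
 \widetilde\Theta-\Theta=O(\ell),\qquad(1+\gamma)(\partial_\gamma\widetilde\Theta-\partial_\gamma\Theta)=O(\ell^{3/4}),\\
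 -2f(\gamma)-o(1)\le\widetilde\Lambda-\Lambda\le-f(\gamma)+o(1).
\end{gathered}
\end{equation}
Again by Lemma~\ref{le:config}(iii) and~\eqref{eq:close}, the old functions vary little across the strip:
\begin{equation}\label{eq:across}
 |\Lambda(\gamma,s)-\lambda(\gamma)|+(1+\gamma)\big|(\partial_\gamma\Theta)(\gamma,s)-(\partial_\gamma\Theta)(\gamma,\sigma(\gamma))\big|\le C\ell^{1/2}.
\end{equation}
For large $k$ we thus have $\Lambda\geq c$ on $\cW$, and Lemma~\ref{le:config}(i) gives $\partial_s\Theta\le-c(1+\gamma)$ there. Consequently, for each $\gamma$, we have $\Theta\geq c\ell^{1/2}$ at the left end of the interval $\{s:(\gamma,s)\in\cW\}$ and $\Theta\le-c\ell^{1/2}$ at its right end. Since $\widetilde\Theta-\Theta=O(\ell)$, for large $k$ the continuous function $\widetilde\Theta(\gamma,\cdot)$ has a zero $\tilde\sigma(\gamma)$ in this interval, simultaneously for all $\gamma>0$.

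We evaluate~\eqref{eq:compare} and~\eqref{eq:across} at $s=\tilde\sigma(\gamma)$ and take $k$ large. This proves~(ii) and the last inequality in (A3) for the new pair. It also gives $\tilde\lambda\geq\lambda/3-o(1)$, so that $\inf\tilde\lambda>0$. Hence $(F+G,\tvp)$ is a configuration. Assertion~(i) follows from~\eqref{eq:close}, \eqref{eq:C1} and the boundedness of $\vp''$.\qed

\section{One Asset and Polyhedral Natural Constraints}\label{se:tame}

Both remaining results are derived from Lemma~\ref{le:foc}. With one asset, the first-order condition is monotone in the exponent.

\begin{proof}[Proof of Proposition~\ref{pr:one}]
Let $p\in\sP$ and let $p'<p$ be in $I$, so that $p'\in\sD$. Write $y=\hpi_p$ and $y'=\hpi_{p'}$. Suppose that $\nabla\fg_{p'}(y')>0$. By~\eqref{eq:foc}, $y'$ is the largest element of $\sC^0$; in particular, $y'\geq0$ and $y'\geq y$. It follows that $(p'-1)c^Ry'\le(p-1)c^Ry$ and
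\[
 x(1+y'x)^{p'-1}\le x(1+y'x)^{p-1}\le x(1+yx)^{p-1}\qquad F^R\text{-a.e.}
\]
Thus $\nabla\fg_{p'}(y')\le\nabla\fg_p(y)=0$, a contradiction. If $\nabla\fg_{p'}(y')<0$, then $y'$ is the smallest element of $\sC^0$ and the same argument applies with all inequalities reversed. Hence $p'\in\sP$, and $\sP$ is an initial segment.

Conversely, $\sP=I$ if $R$ is a Brownian motion, and $\sP=\emptyset$ in Remark~\ref{rk:scalar}. Any other initial segment is $I\cap(-\infty,p_0]$ or $I\cap(-\infty,p_0)$ for some $p_0<1$. Take $c^R=1$ and the finite measure
\[
 F^R(dx)=(1+x)^{-p_0}\,|\log(1+x)|^{-2}\,1_{(-1,-1/2)}(x)\,dx .
\]
Then $\sD=I$ and $\sC^0=\sC^{0,*}=(-\infty,1]$. By Lemma~\ref{le:foc}, $p\notin\sP$ if and only if $\nabla\fg_p(1)$ exists and is positive. Now $\nabla\fg_p(1)$ exists exactly for $p\geq p_0$ and is strictly increasing in $p$. Choosing $b^R$ such that $\nabla\fg_{p_0}(1)$ equals $0$ or $1$ gives the two segments.
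\end{proof}

For a polyhedron, monotonicity is replaced by analyticity along the faces.

\begin{proof}[Proof of Theorem~\ref{th:poly}]
The relative interiors of the finitely many faces $\Phi$ of $\sC^0$, including $\sC^0$ itself, partition $\sC^0$. Hence $\sD$ is partitioned by the sets
\[
 B_\Phi:=\{p\in\sP:\ \hpi_p\in\ri\Phi\},\qquad B'_\Phi:=\{p\in\sD\setminus\sP:\ \hpi_p\in\ri\Phi\}.
\]
Since $\sD$ has a finite boundary, it suffices to show that all but countably many points of each of these sets are interior to it.

Fix $\Phi$ such that $B_\Phi\cup B_\Phi'\neq\emptyset$, and let $V$ be the linear space parallel to $\Phi$. For $y_0\in\ri\Phi$ and small $v\in V$ we have $y_0\pm v\in\sC^0$. Hence there is $C=C(y_0)$ such that
\begin{equation}\label{eq:face}
 |v^\top x|\le C|v|\,(1+y_0^\top x)\quad\text{for all $v\in V$ and all $x$ in the support of $F^R$.}
\end{equation}
So for any two points $y,y_0\in\ri\Phi$, the functions $1+y^\top x$ and $1+y_0^\top x$ are bounded by constant multiples of each other. It follows that $\ri\Phi\subseteq\sC^{0,*}$, and that the set $J_\Phi$ of all $p<1$ for which $\nabla\fg_p(y)$ exists is the same for all $y\in\ri\Phi$. This set is an interval because $(1+y^\top x)^{p-1}$ is convex in $p$, and it contains $B_\Phi\cup B'_\Phi$.

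Let $p_0\in B_\Phi\cup B'_\Phi$ be interior to $J_\Phi$ and to $\sD$, which excludes finitely many points. Let $y_0=\hpi_{p_0}$. For complex $p$ near $p_0$ and small $v\in V+iV$, consider
\[
 (1+(y_0+v)^\top x)^{p-1}:=(1+y_0^\top x)^{p-1}\Big(1+\frac{v^\top x}{1+y_0^\top x}\Big)^{p-1}.
\]
By~\eqref{eq:face}, this is holomorphic in $(p,v)$. Its modulus is bounded by a multiple of $(1+y_0^\top x)^{p_1-1}+(1+y_0^\top x)^{p_2-1}$, where $p_1<p_0<p_2$ are in $J_\Phi$. Near $x=0$, the integrand in~\eqref{eq:grad} is $O(|x|^2)$, uniformly in $(p,v)$. Therefore $(p,v)\mapsto\nabla\fg_p(y_0+v)$ is real analytic near $(p_0,0)$ in $\R\times V$, and we may differentiate under the integral. At $(p_0,0)$, the $v$-derivative of its projection onto $V$ has the quadratic form
\[
 v\mapsto(p_0-1)\Big(v^\top c^Rv+\int(v^\top x)^2(1+y_0^\top x)^{p_0-2}\,F^R(dx)\Big),
\]
which is negative definite by~\eqref{eq:nondeg}. Moreover, $\nabla\fg_{p_0}(y_0)$ is orthogonal to $V$ by~\eqref{eq:foc}. The implicit function theorem yields an analytic curve $y_p\in\ri\Phi$, defined for $p$ near $p_0$, such that the analytic function $\Gamma(p):=\nabla\fg_p(y_p)$ is orthogonal to $V$. (If $V=\{0\}$, take $y_p=y_0$.)

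By~\eqref{eq:strict}, $y_p$ is the only point of $\ri\Phi$ at which $\nabla\fg_p$ is orthogonal to $V$. Hence Lemma~\ref{le:foc} shows, for $p$ near $p_0$, that $p\in B_\Phi$ if and only if $\Gamma(p)=0$. Likewise, $p\in B'_\Phi$ if and only if $\Gamma(p)$ is a nonzero element of the normal cone of $\sC^0$ along $\ri\Phi$. This cone is polyhedral, so both conditions are determined by the signs of finitely many analytic functions of $p$. These signs are constant on $(p_0-r,p_0)$ and on $(p_0,p_0+r)$ for small $r>0$.

Let $B$ be the one of $B_\Phi,B_\Phi'$ which contains $p_0$. We have shown that $p_0$ is interior to $B$ or is an endpoint of an open interval disjoint from $B$. A subset of $\R$ has at most countably many points of the second kind.
\end{proof}

\section{Related Literature}\label{se:literature}

The closest work is Nutz~\cite{Nutz}, from which we take the function $\fg_p$, the existence of its maximizer and the formula for $\hY$. The interpretation of non-existence as a binding natural constraint is given in~\cite[Remark~6.2]{Nutz} and prompted our question. The equation $\nabla\fg_p=0$ appears as a sufficient condition in Kallsen~\cite{Kallsen}, and Lemma~\ref{le:foc} should be read as a variant of these criteria. Further conditions for the existence of $q$-optimal measures in L\'evy models, partly for other ranges of $q$, are due to Jeanblanc et al.~\cite{JKM} and Bender and Niethammer~\cite{BN}. These two papers also study the limit $q\downarrow1$. We make no statement about $q>1$.

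Examples where the dual optimizer fails to be a martingale for a given utility are found in~\cite{KS} and, for L\'evy models, in Hurd~\cite{Hurd} and Muhle-Karbe~\cite{MK}. Kramkov and Weston~\cite{KW} obtain existence for a whole range of risk aversions in semimartingale markets. They assume that some martingale measure satisfies a Muckenhoupt condition and that ratios of wealth processes are $\sigma$-bounded. The measure in Remark~\ref{rk:prices}(b) satisfies the Muckenhoupt conditions of all orders. Theorem~\ref{th:rho} therefore shows that without $\sigma$-boundedness, these conditions impose no restriction on the existence set. We are not aware of an earlier description of the possible existence sets.

The monotonicity in Proposition~\ref{pr:one} is a version of the classical comparative statics for one risky asset; see Pratt~\cite{Pratt}. The $G_\delta$ property is a short consequence of stability with respect to preferences, for which we refer to~\cite{KZ} and the references there. The main contribution of this paper is its converse.

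The scheme of exhausting a function by adding positive, sharply peaked kernels is borrowed from the representation of positive functions as sums of Poisson kernels by Bonsall and Walsh~\cite{BW} and Hayman and Lyons~\cite{HL}; see also Gardiner~\cite{Gardiner} for Green functions. In those papers the kernel and its domain are given. Here the kernel is evaluated along the curve of optimal portfolios, which itself depends on the measure being constructed. Lemma~\ref{le:step} controls this dependence and uses it to reshape the curve, so that the kernel becomes sharply peaked for all risk aversions.

\end{document}
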